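# Optimal Density Estimation from Least Squares Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A density can be estimated by fitting a function to the sample distribution function and differentiating the fit. If the true distribution function has $K$ bounded derivatives, the existing analysis of such minimum distance estimates gives a squared error of about $N^{-(1-1/K)}$, which is not the minimax rate. We show that the least squares fit over the class attains the minimax rate $N^{-(2K-2)/(2K-1)}$. It does so in $L_p$ for $p<2+1/(K-1)$, and it fails to do so for every larger $p$ beyond this threshold.

The reason is a general stability theorem. Under any local convex constraint or penalty on the $K^{th}$ derivative, the least squares fit is a Lipschitz function of its target in total variation and in every $m$-interval norm, with a constant depending only on $K$. For $k$-monotone densities of every order, this gives an estimate that is minimax optimal, adaptive and robust, and has no smoothing parameter. We also show that the least squares and Wasserstein projections onto the log-concave laws have the optimal $L_1$ rate $N^{-2/5}$ between any two fixed quantiles.

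## 1 Introduction

Let $x_1,\dots,x_N$ be drawn independently from an unknown distribution function $G$ with density $g$, and let

$$G_N(x)=\frac1N\#\{i:x_i\le x\}$$

be the sample distribution function. Suppose that $G$ is believed to lie in a class $\mathcal F$. The most direct way to use this is to compute

$$H_N=\arg\min_{H\in\mathcal F}\int (H(x)-G_N(x))^2\,dx \tag{1}$$

and to estimate $g$ by $H_N'$. This is a minimum distance estimate in the sense of Wolfowitz [22]. The criterion is the Cramér or energy distance, and minimizing it amounts to training with the continuous ranked probability score.

It is clear that $H_N$ is within about $N^{-1/2}$ of $G$. It is much less clear that $H_N'$ is a good estimate of $g$, because the criterion barely registers the fine oscillations that dominate the derivative. We show that, for the standard smoothness and shape classes on the line, the differentiation costs nothing in the rate.

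Section 2 relates our results to earlier work. Section 3 contains the statements and proofs, and section 4 comments on computation.

## 2 Discussion of Results

For distribution functions with a bounded $K^{th}$ derivative on an interval, the minimax mean integrated squared error (MISE) for the density has order $N^{-(2K-2)/(2K-1)}$, [6]. It is attained by differentiating a suitably smoothed version of $G_N$, as with kernels or splines [20], provided the amount of smoothing is tuned to $N$. The view of the problem as regularized differentiation goes back to [19].

Magdon-Ismail and Atiya [14] avoided this tuning by differentiating the smoothest function close to $G_N$. They bounded the error in the distribution function, applied the Landau–Kolmogorov inequality, and obtained the rate $(\log\log N/N)^{1-1/K}$. Gerber, Jiang, Polyanskiy and Sun [12] treat half-space and energy distances in dimension $d$ by a comparison inequality of the same kind. For smoothness $\beta$ they obtain the $L_1$ rate $N^{-\beta/(2\beta+d+1)}$, which for $d=1$ corresponds to the exponent of [14]. To approach the minimax rate they change the distance.

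Closeness to $G_N$ at the level $N^{-1/2}$ cannot give more. Indeed, a sinusoid of amplitude $N^{-1/2}$ and frequency $N^{1/(2K)}$ has a bounded $K^{th}$ derivative, and its squared first derivative has order $N^{-(1-1/K)}$.

Optimal estimates are known to result from a stronger distance. For a function $W$ on an interval, put

$$\|W\|_{[m]}=\sup_{t_0\le t_1\le\dots\le t_m}\ \sum_{j=1}^m|W(t_j)-W(t_{j-1})| .$$

For $m=1$ this is essentially the Kolmogorov norm, and as $m\to\infty$ it increases to the total variation $V(W)=\|W\|_{[\infty]}$. Fitting in $\|\cdot\|_{[m]}$, with $m$ matched to the class and to $N$, underlies the combinatorial method [9], [1]. Baraud, Halconruy and Maillard [2] obtain robust and adaptive $L_1$ bounds under shape constraints from a related system of tests.

Our main result is that least squares does the work of all these fits at once. If $\Pi Y$ denotes the least squares fit to a target $Y$, then

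$$\|\Pi Y_1-\Pi Y_2\|_{[m]}\le C_K\|Y_1-Y_2\|_{[m]}\qquad\text{for all }1\le m\le\infty . \tag{2}$$

This holds for every local convex constraint or penalty on the $K^{th}$ derivative. It has the following consequences.

* For $\mathcal F=\{|H^{(K)}|\le A\}$, the estimate $H_N'$ has the minimax MISE, with no logarithmic factor and uniformly over $\mathcal F$. We find its exact rate in $L_p$ for every $p\neq 2+1/(K-1)$. The exponent of [14] turns out to be the true one for $p=\infty$ only.
* For $k$-monotone densities, the fit has the optimal $L_1$ rate $N^{-k/(2k+1)}$. It has the rate $N^{-1/2}$ at splines, and it remains valid when the model is wrong or the data are corrupted. For maximum likelihood, see [4] for $k=1$ and [11] for the Hellinger rate with general $k$.
* The case $m=1$ is a Marshall inequality of every order. Such inequalities were known for the Grenander estimate [15] and for the least squares estimate of a convex density [10].

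The method also reaches nonlinear constraints. Matsuda and Wong [16] study the structure of the Wasserstein projection onto the log-concave laws, which is the least squares fit to $G_N^{-1}$. We prove an optimal rate for its density, away from the tails. To our knowledge, no minimax rate was known for any of these projections.

The proof of (2) rests on Shadrin's solution of de Boor's conjecture on spline projections [18], [17]. The closest earlier work is that of Lebair and Shen [13], who used Shadrin's theorem to show that regression splines with a nonnegative derivative of given order are Lipschitz in the maximum norm. Contraction properties of isotonic regression are in [23], and the stability of linear finite element projections in Sobolev norms is studied in [7]. We also use the fact that a weighted least squares solution is a convex combination of basic solutions [3].

## 3 Results

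Fix an integer $K\ge2$. We write $\langle\cdot\rangle$ for expectation over the data and $(\cdot,\cdot)$ for the $L_2$ inner product. Unless stated otherwise, $C$ denotes a constant that depends only on $K$ and may change from line to line. Two known results are needed.

**Theorem 3.1** *Let $B_1,\dots,B_n$ be the B-splines of degree $K-1$ on a bounded interval, with arbitrary simple interior knots and $K$-fold knots at the ends, normalized so that $\sum_iB_i=1$. Let $(a_{ij})$ be the inverse of the Gram matrix $((B_i,B_j))$. There are $C$ and $\gamma<1$, depending only on $K$, such that*

$$|a_{ij}|\int B_j\le C\gamma^{|i-j|}.$$

PROOF: See [17], where a stronger bound is derived from the theorem of [18]. ■

**Theorem 3.2** *Let $Z=\sup_{m\ge1}\sqrt{N/m}\,\|G_N-G\|_{[m]}$. Then $\langle Z^2\rangle$ is bounded by an absolute constant.*

PROOF: Unions of $m$ intervals have VC dimension $2m$, so $\langle\|G_N-G\|_{[m]}\rangle\le c\sqrt{m/N}$ with $c$ absolute [9, ch. 3–4]. Changing one observation changes $\|G_N-G\|_{[m]}$ by at most $2/N$. The bounded difference inequality therefore gives $P[Z>c+t]\le\sum_{m\geq1} e^{-mt^2/2}$. ■

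Let $J$ be a bounded open interval or the half line $(0,\infty)$. Let $\mathcal P$ be the space of polynomials of degree less than $K$ in the first case, and $\{0\}$ in the second. Put

$$\phi_s(x)=\frac{(s-x)_+^{K-1}}{(K-1)!}.$$

A function on $J$ is *admissible* if it has the form

$$H=q+\int_J\phi_s\,d\mu(s),\qquad q\in\mathcal P,\qquad \int_J\phi_s\,d|\mu|(s)\in L_2(J),$$

where $\mu$ is a signed measure that is finite on compact subsets of $J$. Such an $H$ is locally Lipschitz, and $\mu=\mu_H=(-1)^KH^{(K)}$. A *target* is a right continuous function of bounded variation in $L_2(J)$.

**Definition 3.3** *A convex functional $\Omega(\mu)\in(-\infty,\infty]$ is a* local regularizer *if, for all $\mu_1,\mu_2$ and all Borel sets $E$,*

$$\Omega(\mu_1|_E+\mu_2|_{E^c})+\Omega(\mu_2|_E+\mu_1|_{E^c})\le\Omega(\mu_1)+\Omega(\mu_2).$$

*A* fit *to a target $Y$ is an admissible $H$ that minimizes $\frac12\|Y-H\|_2^2+\Omega(\mu_H)$, with a finite value.*

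The penalties $\lambda\int|H^{(K)}|^2$ and $\lambda|\mu_H|(J)$ are local. So are the constraints $|H^{(K)}|\le A$ and $\mu_H\ge0$, where $\Omega$ is $0$ if the constraint holds and $\infty$ otherwise.

### 3.1 Convergence to the Distribution Function

We begin with linear fits. For a finite set $S\subset J$, let $P_S$ be the orthogonal projection of $L_2(J)$ onto $\mathcal P+\operatorname{span}\{\phi_s:s\in S\}$.

**Lemma 3.4** *There is a constant $C_K$ such that $\|P_SW\|_{[m]}\le C_K\|W\|_{[m]}$ for all $J$, $S$, $m$ and all targets $W$.*

PROOF: It suffices to treat finite $m$. First let $J$ be bounded. The range of $P_S$ is then spanned by the B-splines of theorem 3.1, and $P_SW=\sum_ic_iB_i$, where

$$c_i=\sum_jb_{ij}w_j,\qquad b_{ij}=a_{ij}\int B_j,\qquad w_j=\frac{(W,B_j)}{\int B_j}.$$

We have $|b_{ij}|\le C\gamma^{|i-j|}$, so $\|P_SW\|_\infty\le C\|W\|_\infty$. Also $\sum_jb_{ij}=1$, because $P_S1=1$.

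Suppose that $W$ is a unit step. All $w_j$ lie in $[0,1]$, and there is an $l$ with $w_j=0$ for $j<l$ and $w_j=1$ for $j\ge l+K$. Hence $|c_i-1_{\{i\ge l\}}|\le C\gamma^{|i-l|}$. The sums $\sum_{j>i}B_j$ are nondecreasing with values in $[0,1]$, so

$$V(P_SW)\le\sum_i|c_{i+1}-c_i|\le C .$$

By linearity, $V(P_SW)\le CV(W)$ for every right continuous step function $W$.

Now let $W$ be a target with $\omega=\|W\|_{[m]}>0$. Let $t_0$ be the left end of $J$, where $W$ is defined by its limit, and put

$$t_{j+1}=\inf\{t>t_j:|W(t)-W(t_j)|>2\omega/m\}.$$

By right continuity, each step changes $W$ by at least $2\omega/m$, so there are fewer than $m$ steps. Let $W_1$ equal $W(t_j)$ from $t_j$ up to the next point, or to the end of $J$. Then $V(W_1)\le\omega$ and $\|W-W_1\|_\infty\le2\omega/m$. Therefore

$$\|P_SW\|_{[m]}\le V(P_SW_1)+2m\|P_S(W-W_1)\|_\infty\le C\omega .$$

Finally, let $J=(0,\infty)$ and $b=\max S$. Write the projection of $W$ computed on $(0,T)$ as $q_T+u_T$, where $q_T$ is a polynomial and $u_T\in\operatorname{span}\{\phi_s\}$. The norm of $q_T$ in $L_2(b,T)$ is at most $\|W\|_2$, so $q_T\to0$ locally uniformly as $T\to\infty$. Moreover $u_T=P_S(W-q_T1_{(0,b)})\to P_SW$. The bound on $(0,T)$ thus passes to the limit. ■

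The next lemma replaces orthogonality by a condition on signs.

**Lemma 3.5** *Let $W$ be a target and let $U$ be admissible. Put $r=W-U$ and $\Lambda(s)=(r,\phi_s)$. Suppose that $r\perp\mathcal P$ and that $\Lambda\,d\mu_U$ is a nonnegative measure. Then $\|U\|_{[m]}\le C_K\|W\|_{[m]}$ for all $m$.*

PROOF: Suppose first that $\mu_U=\sum_{i=1}^nz_i\delta_{s_i}$ with all $z_i\ne0$. We show that $U$ is a convex combination of functions $P_SW$, using only that $W\in L_2$.

For $d\in[0,\infty]^n$, let $U_d$ minimize $\|W-H\|_2^2+\sum_id_iy_i^2$ over $H=q+\sum_iy_i\phi_{s_i}$ with $q\in\mathcal P$. The minimizer is characterized by the linear equations

$$W-H\perp\mathcal P,\qquad (W-H,\phi_{s_i})=d_iy_i\quad(1\le i\le n), \tag{3}$$

where the $i^{th}$ equation reads $y_i=0$ if $d_i=\infty$. By hypothesis, $U=U_d$ with $d_i=\Lambda(s_i)/z_i\ge0$.

Take an $i$ with $0<d_i<\infty$. Let $H^0$ and $H^\infty$ be the minimizers when $d_i$ is replaced by $0$ and by $\infty$, and let $y^0$ and $y^\infty$ be their coefficients. Put $\lambda=(W-H^\infty,\phi_{s_i})$. Subtracting the two systems (3) and pairing with $H^0-H^\infty$ gives

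$$\lambda y_i^0=\|H^0-H^\infty\|_2^2+\sum_{j\ne i,\ d_j<\infty}d_j(y_j^0-y_j^\infty)^2\ge0 .$$

So some $\theta\in[0,1]$ satisfies $(1-\theta)\lambda=\theta d_iy_i^0$. This is the $i^{th}$ equation of (3) for $\theta H^0+(1-\theta)H^\infty$. The other equations hold for both $H^0$ and $H^\infty$, so $U_d=\theta H^0+(1-\theta)H^\infty$. Repeating the argument for each index expresses $U$ as a convex combination of the $U_d$ with $d\in\{0,\infty\}^n$. Each of these is $P_SW$ with $S=\{s_i:d_i=0\}$.

In general, $\Lambda\ge0$ almost everywhere for $\mu_U^+$, and $\Lambda\le0$ almost everywhere for $\mu_U^-$. Restrict $\mu_U$ to a large compact subinterval and cut this into short cells. In each cell, move the mass of $\mu_U^+$ to a point where $\Lambda\ge0$ and the mass of $\mu_U^-$ to a point where $\Lambda\le0$. By dominated convergence and the continuity of $s\mapsto\phi_s$ in $L_2$, this produces admissible functions $U_n\to U$ in $L_2$.

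The first part applies to $U_n$ and $W_n=U_n+r$, which have the same residual $r$. Thus $U_n=T_nW_n$, where $T_n$ is a convex combination of projections $P_S$. Since $T_n$ is a contraction in $L_2$ and $W_n\to W$, we get $T_nW\to U$ in $L_2$, and almost everywhere along a subsequence. By lemma 3.4, $\|T_nW\|_{[m]}\le C_K\|W\|_{[m]}$. As $U$ is continuous, the same bound holds for $U$. ■

We can now prove the main theorem.

**Theorem 3.6 (Stability of the fit)** *Let $\Omega$ be a local regularizer, and let $H_1,H_2$ be fits to the targets $Y_1,Y_2$. Then*

$$\|H_1-H_2\|_{[m]}\le C_K\|Y_1-Y_2\|_{[m]}\qquad\text{for all }1\le m\le\infty .$$

*In particular, $\|H_1'-H_2'\|_1\le C_KV(Y_1-Y_2)$.*

PROOF: Put $r_i=Y_i-H_i$ and $\mu_i=\mu_{H_i}$. Adding an element of $\mathcal P$ does not change $\Omega$, so $r_i\perp\mathcal P$.

Fix a Borel set $E$, and let $\nu=(\mu_1-\mu_2)|_E$ and $D=\int\phi_s\,d\nu$. Locality gives

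$$\Omega(\mu_1-t\nu)+\Omega(\mu_2+t\nu)\le\Omega(\mu_1)+\Omega(\mu_2)$$

at $t=1$, and convexity extends this to $0\le t\le1$. Compare $H_1$ with $H_1-tD$, compare $H_2$ with $H_2+tD$, and add the two inequalities. The result is

$$0\le t\,(r_1-r_2,D)+t^2\|D\|_2^2 .$$

Dividing by $t$ and letting $t\to0$, we find

$$\int_E(r_1-r_2,\phi_s)\,d(\mu_1-\mu_2)(s)\ge0 .$$

Since $E$ is arbitrary, lemma 3.5 applies with $U=H_1-H_2$ and $W=Y_1-Y_2$. ■

**Corollary 3.7** *Let $\mathcal F$ be defined by a local convex constraint, and let $H$ be the least squares fit to a target $Y$ from $\mathcal F$. For every target $F\in\mathcal F$ and every $m$,*

$$\|H-F\|_{[m]}\le C_K\|Y-F\|_{[m]} .$$

PROOF: $F$ is its own fit. ■

**Note 1:** If $Y=G_N$ and $G\in\mathcal F$, then $\|H_N-G\|_{[m]}\le C_KZ\sqrt{m/N}$ for all $m$ simultaneously. A bound of order $N^{-1/2}$ on the Kolmogorov distance would give only $m/\sqrt N$. This accounts for the difference between the two rates in section 2.

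**Note 2:** Replacing $\varepsilon N$ observations by arbitrary values changes $G_N$ by at most $2\varepsilon$ in variation. The density estimate therefore moves by at most $2C_K\varepsilon$ in $L_1$. This holds for every sample and every local regularizer, however weak.

### 3.2 Convergence to the True Density

The following lemma takes the place of the Landau–Kolmogorov inequality. Define

$$p_*=2+\frac1{K-1},\qquad \alpha=\alpha(p)=\max\left\{\frac1{2K-1},\ \frac{1-1/p}K\right\}.$$

The first term in the maximum is the larger one exactly when $p<p_*$. Constants $C_p$ depend on $p$ and $K$.

**Lemma 3.8** *(a) If $J$ has length at most $1$ and the measure $U^{(K)}$ has total variation at most $M$, then for every $m$,*

$$\|U'\|_1\le\|U\|_{[Km]}+2Mm^{-(K-1)} .$$

*(b) Let $J=(0,1)$ and $0<\sigma\le M$. If $|U^{(K)}|\le M$ and $\|U\|_{[m]}\le\sigma\sqrt m$ for all $m$, then*

$$\|U'\|_p\le C_pM^{\alpha}\sigma^{1-\alpha}\qquad(1\le p\le\infty,\ p\ne p_*).$$

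PROOF: (a) Cut $J$ into $m$ equal cells, and on each cell replace $U'$ by a Taylor polynomial of degree $K-2$. The resulting function $u$ satisfies $\|U'-u\|_1\le Mm^{-(K-1)}$. It has constant sign on each of at most $Km$ intervals, so $\|u\|_1\le\|U\|_{[Km]}+\|U'-u\|_1$.

(b) On a cell of length $1/n$, Taylor's theorem and Markov's inequality for polynomials give

$$\sup|U'|\le C_0\left(n\operatorname{osc}U+Mn^{-(K-1)}\right), \tag{4}$$

where $C_0$ depends only on $K$. Since $\operatorname{osc}U\le\sigma$, the choice $n=\lceil(M/\sigma)^{1/K}\rceil$ yields

$$\|U'\|_\infty\le t_1:=CM^{1/K}\sigma^{1-1/K}\le CM .$$

For $0<t\le t_1$, let $n$ be the least positive integer with $C_0Mn^{-(K-1)}\le t/2$. Then $n\le C(M/t)^{1/(K-1)}$. Suppose that $|U'|$ exceeds $t$ on $l$ of the $n$ equal cells. By (4), $U$ oscillates by at least $t/(2C_0n)$ on each of them, so

$$\frac{lt}{2C_0n}\le\|U\|_{[2l]}\le\sigma\sqrt{2l}.$$

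It follows that

$$\big|\{|U'|>t\}\big|\le\frac ln\le\frac{Cn\sigma^2}{t^2}\le C\Big(\frac{t_0}t\Big)^{p_*},\qquad t_0=M^{\frac1{2K-1}}\sigma^{\frac{2K-2}{2K-1}} .$$

This measure is also at most $1$. Integrating it against $pt^{p-1}dt$ over $(0,t_1)$ bounds $\|U'\|_p^p$ by $C_pt_0^p$ if $p<p_*$, and by $C_pt_0^{p_*}t_1^{p-p_*}$ if $p>p_*$. These are the stated bounds. ■

For the next two theorems, let $J=(0,1)$ and $\mathcal F_A=\{H:|H^{(K)}|\le A\text{ a.e. on }J\}$, where $A>0$. This set is closed and convex in $L_2(J)$, so (1), with the integral taken over $J$, has a unique solution $H_N$. All norms are taken on $J$.

**Theorem 3.9 ($L_p$ convergence to the true density)** *Let $NA^2\ge1$. If the restriction of $G$ to $J$ lies in $\mathcal F_A$, then for $1\le p\le\infty$, $p\ne p_*$,*

$$\left\langle\|H_N'-g\|_p^2\right\rangle\le C_pA^{2\alpha}N^{-(1-\alpha)} . \tag{5}$$

*In particular, the MISE is at most $CA^{2/(2K-1)}N^{-(2K-2)/(2K-1)}$. For an arbitrary density $g$,*

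$$\left\langle\|H_N'-g\|_1\right\rangle\le C\inf_{F\in\mathcal F_A}\|F'-g\|_1+CA^{\frac1{2K-1}}N^{-\frac{K-1}{2K-1}} . \tag{6}$$

PROOF: By corollary 3.7, lemma 3.8(b) applies to $U=H_N-G$ with

$$\sigma=\frac{C_K(1+Z)}{\sqrt N},\qquad M=2A+\sigma\le CA(1+Z).$$

Theorem 3.2 then gives (5).

For (6), take any $F\in\mathcal F_A$. Lemma 3.8(a) and corollary 3.7 give

$$\|H_N'-F'\|_1\le C_K\left(\|g-F'\|_1+Z\sqrt{Km/N}\right)+4Am^{-(K-1)} .$$

Choose $m=\lceil(NA^2)^{1/(2K-1)}\rceil$, add $\|F'-g\|_1$, and take expectations. ■

For $p<p_*$, the rate in (5) is the minimax rate [6]. For $p>p_*$ it is slower than the minimax rate by a power of $N$. The next theorem shows that it is nevertheless the true rate of the estimate.

**Theorem 3.10 (Sharpness)** *For every $A>0$ there are a distribution function $G\in\mathcal F_A$ and a constant $c>0$ such that, for all large $N$ and all $1\le p\le\infty$,*

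$$\left\langle\|H_N'-g\|_p^2\right\rangle\ge cN^{-1+(1-1/p)/K}.$$

PROOF: For small $b>0$ there is a strictly positive density $g$ on $[0,1]$ with $G^{(K)}=A$ on $(0,b)$ and $G^{(K)}=0$ on $(b,1)$: add a constant to $A(x-b)^{K-1}1_{\{x<b\}}/(K-1)!$.

Put $\psi(x)=x^{K+1}(b-x)^K$ and $w=(-1)^K\psi^{(K)}$ on $[0,b]$. Then $w(0)=0$ and $w_0:=w(b)>0$. Extend $w$ linearly to $[b,1]$ with $w(1)=0$.

If $G+U\in\mathcal F_A$, then $U^{(K)}\le0$ on $(0,b)$, and integration by parts gives $\int_0^bwU=\int_0^b\psi U^{(K)}\le0$. With $\varepsilon=N^{-1/2}$, we obtain

$$\|\varepsilon w-U\|_2^2\ge\varepsilon^2\int_0^bw^2+\|U-\varepsilon w1_{(b,1)}\|_2^2 . \tag{7}$$

Let $\chi$ be a smooth function that rises from $0$ to $1$ on $[0,1]$ and is constant on either side. The function $U=\varepsilon w\,\chi((x-b)/d)$ is feasible if $d$ is a large enough constant times $\varepsilon^{1/K}$. For this $U$, the left side of (7) is at most $\varepsilon^2\int_0^bw^2+\varepsilon^2w_0^2d$. So the fit $G+U_\varepsilon$ to the target $G+\varepsilon w$ satisfies

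$$\|U_\varepsilon-\varepsilon w1_{(b,1)}\|_2^2\le\varepsilon^2w_0^2d .$$

Each of the intervals $(b-25d,b)$ and $(b,b+25d)$ therefore contains a point where $|U_\varepsilon-\varepsilon w1_{(b,1)}|\le\varepsilon w_0/5$. For large $N$, $U_\varepsilon$ rises by at least $\varepsilon w_0/2$ between these two points.

By Donsker's theorem and the full support of the Brownian bridge, the event

$$\|\sqrt N(G_N-G)-w\|_\infty<\frac{w_0}{8C_K}$$

has probability bounded away from zero for large $N$. On this event, theorem 3.6 gives $\|H_N-G-U_\varepsilon\|_{[1]}\le\varepsilon w_0/4$. Hence $H_N-G$ rises by at least $\varepsilon w_0/4$ within a distance $50d$. By Hölder's inequality, $\|H_N'-g\|_p\ge(\varepsilon w_0/4)(50d)^{1/p-1}$, which proves the theorem. ■

**Note 3:** $H_N'$ may take negative values. Replacing it by its positive part does not increase any of the errors above.

The class $\mathcal F_A$ requires a known bound $A$. Shape constraints require no such number. Let $J=(0,\infty)$ and $k=K-1$. A density on $J$ is *$k$-monotone* if $(-1)^jg^{(j)}\ge0$ in the sense of distributions for all $j\le k$. Thus $k=1$ means decreasing, and $k=2$ means decreasing and convex. By Williamson's theorem [21], this holds exactly when $1-G=\int\phi_s\,d\mu$ with $\mu\ge0$.

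Let $\mathcal M$ be the cone of admissible $H$ with $\mu_H\ge0$. By the same theorem, $\mathcal M$ consists of the $H\in L_2(J)$ with $(-1)^jH^{(j)}\ge0$ for $j\le K$, so it is closed. Let $\mathcal M_m$ be the subset for which $\mu_H$ consists of at most $m$ atoms.

**Theorem 3.11 ($L_1$ convergence for $k$-monotone densities)** *Let $H$ be the least squares fit to $1-G_N$ from $\mathcal M$, and let $\hat g=-H'$. For every density $g$ on $(0,\infty)$,*

$$\langle\|\hat g-g\|_1\rangle\le C\inf_{m\ge1}\ \inf_{F\in\mathcal M_m}\left\{\|g+F'\|_1+\sqrt{\frac mN}\right\}. \tag{8}$$

*If $g$ is $k$-monotone, then*

$$\langle\|\hat g-g\|_1\rangle\le C\,\tau^{\frac{k+1}{2k+1}}N^{-\frac k{2k+1}},\qquad \tau=\sum_{j\in\mathbf Z}\big(G(2^{j+1})-G(2^j)\big)^{\frac1{k+1}} . \tag{9}$$

PROOF: Let $F\in\mathcal M_m$ and $U=H-F$. The atoms of $\mu_F$ cut $J$ into at most $m+1$ intervals. Inside each of them $U^{(K)}$ has one sign, so $U'$ changes sign at most $K-1$ times there. Thus $U$ is monotone on each of at most $K(m+1)$ intervals, and $\|U'\|_1=\|U\|_{[K(m+1)]}$. By corollary 3.7,

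$$\|U'\|_1\le C_K\left(\|g+F'\|_1+Z\sqrt{K(m+1)/N}\right),$$

and (8) follows.

For (9), write $1-G=\int\phi_s\,d\mu$, and let $\pi_j=G(2^{j+1})-G(2^j)$ and $E_j=[2^{j+1},2^{j+2})$. For $s\in E_j$ we have $\phi_s(2^j)-\phi_s(2^{j+1})\ge2^{jk}/k!$. Hence $2^{jk}\mu(E_j)\le k!\,\pi_j$.

Fix $t\ge1$ and put $n_j=\lfloor t\pi_j^{1/K}\rfloor$. If $n_j=0$, delete $\mu$ on $E_j$. This changes the density in $L_1$ by at most $C\pi_j\le Ct^{-k}\pi_j^{1/K}$.

Otherwise cut $E_j$ into $n_j$ equal cells. By Carathéodory's theorem, on each cell $I$ we can replace $\mu$ by a nonnegative measure with at most $K$ atoms in $\bar I$ and the same moments of orders $0,\dots,k$. The change in $\int\phi_s\,d\mu$ vanishes outside $\bar I$, and its variation is at most $2\mu(I)|I|^k$. The total over the cells of $E_j$ is at most $C\pi_jn_j^{-k}\le Ct^{-k}\pi_j^{1/K}$.

We have constructed an $F$ with at most $Kt\tau$ atoms and $\|g+F'\|_1\le C\tau t^{-k}$. Since $\tau\ge1$, we may take $t=(\tau N)^{1/(2k+1)}$, and (8) gives (9). ■

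**Note 4:** The estimate $\hat g$ is $k$-monotone. Dividing it by its integral gives a $k$-monotone density and at most doubles the $L_1$ error.

**Note 5:** If $g\le B$ is supported in $(0,T]$, Hölder's inequality gives $\tau\le C(\log(1+BT))^{k/(k+1)}$. The bound (9) becomes $C(\log(1+BT)/N)^{k/(2k+1)}$, although the estimate uses neither $B$ nor $T$. The exponent is optimal, because a smooth density satisfying the sign conditions strictly remains $k$-monotone under small $C^k$ perturbations on a subinterval.

**Note 6:** If $1-G\in\mathcal M_m$, then (8) gives the parametric rate $\sqrt{m/N}$, with no logarithm.

### 3.3 Fitting $G^{-1}$ and Log-Concave Densities

One can also fit the inverse $G_N^{-1}$, which we take right continuous. The least squares criterion is then the squared Wasserstein distance $W_2^2$. We treat both criteria for the log-concave laws. This constraint is nonlinear, so theorem 3.6 does not apply, but lemma 3.5 can be used on short intervals.

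Point masses are counted as log-concave, with $\hat g=0$. The class is then weakly closed, and minimizers exist by tightness and Fatou's lemma.

**Theorem 3.12 ($L_1$ convergence for log-concave densities)** *Let $\hat G$, with density $\hat g$, minimize either*

$$\text{(a)}\ \int_{-\infty}^\infty(H-G_N)^2\,dx\qquad\text{or}\qquad\text{(b)}\ \int_0^1(H^{-1}-G_N^{-1})^2\,du$$

*over the distribution functions $H$ of log-concave laws. For $0<\epsilon<1/2$ there is a constant $C_\epsilon$ such that, for every log-concave density $g$ and every $N\ge2$,*

$$\left\langle\int_{G^{-1}(\epsilon)}^{G^{-1}(1-\epsilon)}|\hat g-g|\,dx\right\rangle\le C_\epsilon N^{-2/5}.$$

PROOF: In this proof, constants depend only on $\epsilon$. By affine equivariance we may assume that $g$ has mean $0$ and variance $1$. The two cases share the following notation.

| | $Y$ | $F_0$ | $F$ | $I$ | $\Phi(t)$ |
|---|---|---|---|---|---|
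| (a) | $G_N$ | $G$ | $\hat G$ | $G^{-1}[\epsilon/2,1-\epsilon/2]$ | $e^t$ |
| (b) | $G_N^{-1}$ | $G^{-1}$ | $\hat G^{-1}$ | $[\epsilon/2,1-\epsilon/2]$ | $1/t,\ t>0$ |

In both cases, log-concavity of a nondegenerate law means that $F'=\Phi(\varphi)$ with $\varphi$ concave; for (b), see [5]. Likewise $F_0'=\Phi(\varphi_0)$. Put

$$W=Y-F_0,\quad U=F-F_0,\quad r=W-U,\quad v=\varphi-\varphi_0,\quad \eta=\|W\|_2 .$$

Since $F_0$ is feasible, $\|r\|_2\le\eta$ and $\|U\|_2\le2\eta$. In case (a), $\langle\eta^2\rangle=N^{-1}\int G(1-G)\le1/N$. In case (b), $\langle\eta^2\rangle\le C\log N/N$, which holds for every log-concave law of variance one [5, ch. 6].

*Step 1: Preliminary bounds.* The standardized log-concave laws form a weakly compact set. If log-concave laws converge weakly to a nondegenerate limit, their densities converge locally uniformly inside its support and eventually have a common exponential envelope [8]. With concavity of the log densities, this gives an $\eta_0>0$ such that the following hold when $\eta\le\eta_0$:

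* $\hat g(x)\le Ce^{-|x|/C}$ for all $x$.
* The interval $G^{-1}[\epsilon/4,1-\epsilon/4]$ contains $\hat G^{-1}[\epsilon/2,1-\epsilon/2]$.
* On the former interval, $g$ and $\hat g$ are $C$-Lipschitz with values in $[1/C,C]$.

We assume that $\eta\le\eta_0$ and $Z\le\epsilon\sqrt N/4$. The excluded event has probability $O(\log N/N)$, and the loss is at most $2$.

Define

$$\kappa=\Phi'(\varphi),\qquad \rho=\int_0^1\Phi'(\varphi_0+tv)\,dt,$$

so that $U'=\rho v$ on $I$. On $I$, the functions $\kappa$ and $\rho$ have the same sign, are $C$-Lipschitz, and have absolute values in $[1/C,C]$. By concavity, $v'$ and $\kappa'$ have variation at most $C$ there.

*Step 2: The sign condition.* In case (a), let $\Gamma_s(x)=(x-s)_+$, and let $R$ be the primitive of $r$ with $\int R\hat g=0$. Then $\kappa=\hat g$ and $|R(x)|\le C\eta(1+|x|)^{1/2}$.

In case (b), let $\Gamma_s(x)=(x-s)_+-x(1-s)$ and $R(x)=\int_0^xr$. Optimality under translations gives $R(1)=0$. With $\bar x=\min(x,1-x)$, we have $|R|\le\eta\bar x^{1/2}$ and $|\Gamma_s|\le\bar x$. Concavity gives $\varphi\ge\bar x/C$, so $|\kappa|\le C\bar x^{-2}$.

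In both cases the function $\Lambda(s)=\int R\,\kappa\,\Gamma_s\,dx$ is therefore bounded by $C\eta$ on $I$, and $\Lambda''=\kappa R$. Consequently

$$|\Lambda|+|\Lambda'|+|\Lambda''|+V(R)\le C\eta\quad\text{on }I. \tag{10}$$

For a Borel set $E$ in the interior of $I$, let $\nu=-v''|_E$ and $\zeta=\int\Gamma_s\,d\nu(s)$. The function $\varphi+t\zeta$ is concave for $0\le t\le1$, since on $E$ its second derivative is $(1-t)\varphi''+t\varphi_0''$. For small $t\ge0$ it defines a competitor $F_t$. In case (a) we normalize the density $e^{\varphi+t\zeta}$. In case (b) we set $F_t'=1/(\varphi+t\zeta)$ and keep $F_t(1/2)$ fixed.

The curve $F_t-F$ is differentiable in $L_2$ at $t=0$. In (a) this follows from the exponential envelope, and in (b) from $|\zeta|\le C\varphi$. Its derivative $\dot F$ satisfies $\dot F'=\kappa(\zeta-\int\zeta\hat g)$ in (a), and $\dot F'=\kappa\zeta$ in (b). Optimality and integration by parts give

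$$0\ge(r,\dot F)=-\int R\kappa\zeta=-\int\Lambda\,d\nu .$$

The boundary terms vanish, since $\dot F$ decays exponentially in (a) and grows at most logarithmically in (b). Thus $-\Lambda v''$ is a nonnegative measure inside $I$.

*Step 3: Localization.* Let $I'$ be defined like $I$, with $\epsilon$ in place of $\epsilon/2$. Fix $x_0\in I'$, and write

$$I_t=(x_0-t,x_0+t),\qquad a(t)=\int_{I_t}|v| .$$

Let $t_0\le1/2$ be a small constant with $I_{t_0}\subset I$, and let $0<s<t\le t_0$. Choose a smooth $\chi$ with compact support in $I_t$ such that $0\le\chi\le1$, $\chi=1$ on $I_s$, and $|\chi^{(j)}|\le C(t-s)^{-j}$ for $j\le4$.

Put $c=\kappa(x_0)\rho(x_0)>0$. On $I_t$ define

$$\tilde U(x)=c\int_{x_0}^xv,\qquad \tilde r=(\chi\Lambda)''',\qquad \tilde W=\tilde U+\tilde r,$$

using right derivatives. With $K=3$, the function $\tilde r$ is orthogonal to quadratics, $(\tilde r,\phi_y)=\chi(y)\Lambda(y)$, and $\mu_{\tilde U}=-cv''$. By step 2, lemma 3.5 applies. Together with lemma 3.8(a), it gives for every $m$

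$$a(t)\le C\|\tilde W\|_{[3m]}+Cm^{-2}. \tag{11}$$

Since $\Lambda'''=\kappa(W-U)+\kappa'R$, we can write

$$\tilde W=\chi\kappa W+(\tilde U-\chi\kappa U)+e,\qquad e=\chi\kappa'R+3\chi'\Lambda''+3\chi''\Lambda'+\chi'''\Lambda .$$

Let $\mathcal E=\|W\|_{[3m]}+\eta+m^{-2}$, with the seminorm taken on $I$. We bound the three terms in turn.

For the first, use $\|fW\|_{[n]}\le\|f\|_\infty\|W\|_{[n]}+V(f)\|W\|_\infty$ and $\sup_I|W|\le C\mathcal E$. It contributes at most $C\mathcal E(t-s)^{-1}$.

The second has derivative $(c-\chi\kappa\rho)v-(\chi\kappa)'U$. Its variation is at most

$$Ct_0a(t)+C(a(t)-a(s))+C\eta(t-s)^{-1}.$$

By (10), the third has variation at most $C\eta(t-s)^{-4}$.

Now fix $t_0$ so small that the term containing $t_0a(t)$ is absorbed by the left side of (11). Then

$$a(s)\le a(t)\le C_1\big(a(t)-a(s)\big)+C_1\mathcal E(t-s)^{-4},$$

and so

$$a(s)\le\theta a(t)+\mathcal E(t-s)^{-4},\qquad \theta=\frac{C_1}{C_1+1}<1 .$$

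We iterate this as in Widman's hole-filling argument, along the radii $t_0(1-\lambda^n/2)$, $n\ge0$, where $\lambda\in(0,1)$ and $\theta<\lambda^4$. The resulting geometric series converges and gives $a(t_0/2)\le C\mathcal E$. A bounded number of such intervals cover $I'$, so

$$\int_{I'}|v|\le C\mathcal E .$$

*Step 4: Conclusion.* In case (a) the loss is $\int_{I'}|\rho v|\le C\mathcal E$. In case (b) we have $\varphi=\hat g\circ F$ and $\varphi_0=g\circ F_0$. The substitution $x=F_0(u)$ and step 1 then bound the loss by $C\int_{I'}(|v|+|U|)\le C\mathcal E$.

It remains to bound $\|W\|_{[3m]}$. In case (a) it is at most $Z\sqrt{3m/N}$. In case (b), put

$$\Delta(u)=G(Y(u))-u=(G-G_N)(Y(u))+O(1/N).$$

Then $|\Delta|\le Z/\sqrt N$. Since $Y$ is monotone, $\|\Delta\|_{[3m]}\le Z\sqrt{3m/N}+Cm/N$. Taylor's formula for $G^{-1}$ gives $W=\Delta/\varphi_0+O(Z^2/N)$ on $I$. In both cases, therefore,

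$$\|W\|_{[3m]}\le CZ\sqrt{m/N}+C(1+Z^2)\,m/N .$$

With $m=\lceil N^{1/5}\rceil$ we obtain $\langle\mathcal E\rangle\le CN^{-2/5}$. ■

**Note 7:** No estimate has a better rate for this loss, because all small $C^2$ perturbations of a Gaussian density on a central interval are log-concave. We have not proved the theorem for $\epsilon=0$, and the behavior in the tails remains open.

## 4 Implementation

An admissible function whose measure is carried by a finite set $S$ is a network with one hidden layer of units $\phi_s$, plus a polynomial. The constraint that $\mu$ be carried by $S$ is itself local. Theorem 3.6 therefore applies exactly when the output weights of such a network are trained, with a constant that depends neither on the width nor on the positions of the units.

For example, the fit of theorem 3.11 on a fixed grid $S$ is a nonnegative least squares problem. It has the Gram matrix $((\phi_s,\phi_t))$ and the data vector

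$$(1-G_N,\phi_s)=\frac1{K!\,N}\sum_{i=1}^N\left[s^K-(s-x_i)_+^K\right].$$

Its solution satisfies (8), with the infimum restricted to atoms in $S$.

The minimization need not be exact. If $H\in\mathcal F_A$ comes within $\delta^2$ of the minimum in (1), then $\|H-H_N\|_2\le\delta$ by convexity. The $L_2$ Landau–Kolmogorov inequality gives

$$\|H'-H_N'\|_2\le C\left(\delta+A^{1/K}\delta^{1-1/K}\right),$$

so $\delta=N^{-K/(2K-1)}$ preserves the minimax MISE. Since $\delta$ is smaller than $N^{-1/2}$, training should continue after the residual has reached the size of the sampling error.
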